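# A Short Proof of the Superlinear Convergence of the Affine Scaling Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsuchiya and Monteiro showed that the long-step affine scaling algorithm, with a suitable predictor-corrector step-size rule, converges two-step superlinearly with order 1.3. We give a short, self-contained proof of their theorem, covering the objective values, the primal iterates and the dual estimates. The algorithm and the assumptions are theirs: full row rank, a nonconstant objective, an interior feasible starting point and the existence of an optimal solution. Degeneracy is allowed. The main step reuses the old dual estimate at the new iterate, which gives one inequality governing both predictor and corrector steps. No earlier convergence theorem is invoked.

## 1 Introduction

The affine scaling algorithm for linear programming is due to Dikin [2], and was rediscovered by Barnes [1] and by Vanderbei, Meketon and Freedman [15]. Its long-step version moves a fraction $\lambda$ of the way to the boundary of the feasible region. The iteration is easy to state, but its behavior on degenerate problems is delicate.

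For such problems, Dikin [3] proved convergence of the iterates and the dual estimates when $\lambda=1/2$, and Tsuchiya and Muramatsu [14] did so for $\lambda\le 2/3$. Simplified proofs were given by Monteiro, Tsuchiya and Wang [6] and by Saigal [8]. Larger fixed fractions can destroy convergence of the dual estimates [4], and even convergence to an optimal solution [5]. Nevertheless, Tsuchiya and Monteiro [13, Theorem 4.11] found a rule, Algorithm SLA, that mixes half steps with almost full steps and converges two-step superlinearly with order 1.3. Saigal [9] later proposed other rules with higher orders.

In this paper we reprove the theorem of Tsuchiya and Monteiro. Their proof introduces an auxiliary homogeneous problem, compares its search direction with the true one, and identifies the normalized iterates with a perturbed Newton iteration for the center of a polytope. It also imports the global convergence theory of [6, 14] and the boundedness of the dual estimates. We use none of these. The quantity tested by Algorithm SLA is the distance from a 0–1 vector to the line spanned by the scaled direction. After a step, we bound this distance by projecting a trial vector built from the previous dual estimate. The local analysis then reduces to the identity

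$$(1-\lambda)-z(1-\lambda z)=(1-2\lambda)(1-z)+\lambda(1-z)^2,$$

whose linear term vanishes at $\lambda=1/2$.

Several ingredients are borrowed. The algorithm and the pattern of alternating steps come from [13]. Reusing an old dual slack to bound a least-squares proximity measure is the device of Roos and Vial [7] for path-following methods. Lemma 3.1 and the estimates of Lemma 3.2 are known; see Tseng and Luo [11] and [6, 8]. Our proof of Lemma 3.1 is a sign-pattern argument in the manner of Stewart [10]. The potential function in Lemma 3.5 is Tsuchiya's [12], and it serves the same purpose in [3, 14]. The contribution here is Lemma 3.3 and the short route to the theorem that it opens. Our comparison is with the 1992 report [13]; the full texts of its journal version and of [6, 8, 9] were not consulted.

Section 2 sets up the problem and the iteration. Section 3 analyzes arbitrary step-sizes in $[1/2,1)$, and then the fixed step-size $1/2$. Section 4 states Algorithm SLA and proves the main theorem. Two proofs from Section 3 are deferred to Section 5, and Section 6 contains closing remarks.

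We write $e$ for the all-ones vector, $\mathbf 1_J$ for the indicator vector of an index set $J$, and $v_J$, $A_J$ for the corresponding subvector and column submatrix. The largest component of $v$ is $\chi[v]$, the norm is Euclidean, and $X=\operatorname{diag}(x)$. Iteration counts are superscripts on vectors and subscripts on scalars, and are dropped when no confusion can arise. Estimates involving $k$ are asserted for all sufficiently large $k$, with $O(\cdot)$ constants independent of $k$. A positive sequence $\varepsilon_k\to0$ has *two-step Q-order* (at least) $\rho$ if $\varepsilon_{k+2}=O(\varepsilon_k^\rho)$. A convergent sequence has *two-step R-order* $\rho$ if its errors are bounded by such a sequence.

## 2 Affine Scaling Algorithm

Let $A\in\mathbb R^{m\times n}$. The primal and dual problems are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}. \tag{1}$$

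The following four assumptions, those of [13], are in force everywhere.

**Assumption 1.** $A$ has rank $m$.

**Assumption 2.** $c^Tx$ takes more than one value on the primal feasible region.

**Assumption 3.** There is an interior feasible point, that is, a feasible $x>0$.

**Assumption 4.** The primal problem attains its minimum $c^*$.

Since $s$ determines $y$, we identify dual solutions with their slack vectors, which lie in $\mathcal S=c+\operatorname{Range}(A^T)$. Note that

$$s^Tv=c^Tv\qquad (s\in\mathcal S,\ Av=0). \tag{2}$$

The *analytic center* of the dual optimal face is the point of that face maximizing $\sum\log s_i$, where the sum runs over the coordinates that do not vanish identically on the face.

For $x>0$, the *dual estimate* $(y(x),s(x))$ and the *scaled direction* $d(x)$ are

$$y(x)=(AX^2A^T)^{-1}AX^2c,\qquad s(x)=c-A^Ty(x),\qquad d(x)=Xs(x).$$

Let $P_x=I-XA^T(AX^2A^T)^{-1}AX$, the orthogonal projector onto $\operatorname{Ker}(AX)$.

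**Lemma 2.1** *Let $x$ be an interior feasible point and $d=d(x)$. Then $P_xXs=d$ for every $s\in\mathcal S$. Moreover, $AXd=0$, $c^TXd=\|d\|^2$ and $\chi[d]>0$.*

*Proof.* We have $d=P_xXc$ and $P_xXA^T=0$. This gives the first two claims, and (2) gives the third. Assumption 2 implies $d\ne0$. If $d\le0$, the objective would be unbounded below on the feasible ray $\{x-\tau Xd:\tau\ge0\}$, contrary to Assumption 4. ∎

Starting from an interior feasible point $x^0$, the algorithm iterates

$$x^{k+1}=x^k-\lambda_k\frac{X^kd^k}{\chi_k},\qquad d^k=d(x^k),\quad \chi_k=\chi[d^k],\quad \lambda_k\in(0,1). \tag{3}$$

By Lemma 2.1, all iterates are interior feasible and the objective decreases strictly. We put $s^k=s(x^k)$ and $y^k=y(x^k)$.

## 3 Analysis of the Search Direction near the Limiting Face

In this section $\{x^k\}$ is generated by (3) with arbitrary step-sizes $\lambda_k\in[1/2,1)$.

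### 3.1 Preliminary Results

The first lemma is proved in Section 5.

**Lemma 3.1** *There is a constant $C$ such that $\|Xd(x)\|\le C\|d(x)\|^2$ for every interior feasible point $x$.*

**Lemma 3.2** *The iterates converge to a feasible point $x^*$. Let $N=\{i:x_i^*=0\}$, let $B$ be its complement, and put*

$$t_k=c^T(x^k-x^*)>0,\qquad h^k=(X^k)^{-1}(x^k-x^*).$$

*Then*

$$\|x^k-x^*\|=O(t_k),\qquad s_B^k=O(t_k^2), \tag{4}$$

$$AX^kh^k=0,\qquad (h^k)^Td^k=t_k,\qquad h^k=\mathbf 1_N+O(t_k), \tag{5}$$

$$e^Td^k=t_k+O(t_k^2),\qquad \frac{t_k}{2n}\le\chi_k\le\|d^k\|\le2t_k. \tag{6}$$

*Proof.* A step lowers the objective by $\lambda\|d\|^2/\chi$. Hence Lemma 3.1 gives

$$\|x^{k+1}-x^k\|\le C(c^Tx^k-c^Tx^{k+1}).$$

The objective is bounded below, so summation shows that $x^k$ converges and $\|x^k-x^*\|\le Ct_k$. Also $t\ge\lambda\|d\|^2/\chi\ge\|d\|/2$. Applying Lemma 3.1 again gives $\|X^2s\|\le4Ct^2$. Since $x_B\to x_B^*>0$, both $s_B$ and $d_B$ are $O(t^2)$.

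Relations (5) follow from $A(x-x^*)=0$, (2) and (4). Finally, $e-h$ is bounded and vanishes on $N$, so $e^Td-t=(e-h)^Td=O(t^2)$. Hence $\chi\ge e^Td/n\ge t/(2n)$. ∎

We do not yet know that $x^*$ is optimal. Define

$$z^k=\frac{d^k}{\chi_k},\qquad \delta_k=\frac{\|d^k\|^2}{\chi_kt_k},\qquad \gamma_k=\min_{\tau\in\mathbb R}\|\mathbf 1_N-\tau z^k\|.$$

In these terms the iteration reads

$$x_i^{k+1}=x_i^k(1-\lambda_kz_i^k),\qquad t_{k+1}=t_k(1-\lambda_k\delta_k). \tag{7}$$

From Lemma 3.2 we read off

$$z\le e,\qquad z=O(1),\qquad z_B=O(t),\qquad z_j=1\ \text{ for some } j\in N, \tag{8}$$

$$h^Tz=t/\chi\ge\tfrac12,\qquad \|z\|^2=\delta\,h^Tz,\qquad \tfrac1{2n}\le\delta<2. \tag{9}$$

In (8), the index $j$ lies in $N$ because $z_B\to0$. In (9), the bounds on $\delta$ come from $\delta\ge\chi/t$ and from $t_{k+1}>0$. In particular $t_{k+1}\le(1-\frac1{4n})t_k$, so $\sum_k t_k<\infty$.

The next lemma is the core of the proof.

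**Lemma 3.3** *We have*

$$\|\mathbf 1_N-z^k\|=O(\gamma_k), \tag{10}$$

$$t_{k+1}/t_k=1-\lambda_k+O(\gamma_k+t_k), \tag{11}$$

$$(1-\lambda_k)\gamma_{k+1}=O\big((2\lambda_k-1)\gamma_k+\gamma_k^2+t_k\big). \tag{12}$$

*Proof.* Choose $\tau$ with $\|\mathbf 1_N-\tau z\|=\gamma$. The coordinate $j$ in (8) shows that $|1-\tau|\le\gamma$. Thus $\|\mathbf 1_N-z\|\le\gamma+\gamma\|z\|$, which proves (10). By (9), (5) and (10),

$$1-\delta=\frac{(h-z)^Tz}{h^Tz}=O(\gamma+t),$$

and (11) follows from (7).

To prove (12), combine the new iterate with the old dual estimate:

$$w=\frac{X^{k+1}s^k}{(1-\lambda_k)\chi_k},\qquad\text{so that}\qquad w_i=\frac{z_i(1-\lambda z_i)}{1-\lambda}.$$

Let $P=P_{x^{k+1}}$. By Lemma 2.1, $Pw$ is a multiple of $z^{k+1}$. By (5), $Ph^{k+1}=h^{k+1}$. Therefore

$$\gamma_{k+1}\le\|\mathbf 1_N-Pw\|\le\|\mathbf 1_N-h^{k+1}\|+\|h^{k+1}-w\|\le\|\mathbf 1_N-w\|+O(t_k).$$

For $i\in B$ we have $(1-\lambda)w_i=O(t)$ by (8). For $i\in N$,

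$$(1-\lambda)(1-w_i)=(1-2\lambda)(1-z_i)+\lambda(1-z_i)^2,$$

and $1-z_i=O(\gamma)$ by (10). This proves (12). ∎

The same quantity $\gamma_k$ certifies optimality and controls the dual error, as we prove in Section 5.

**Lemma 3.4** *If $\gamma_k\to0$, then $x^*$ lies in the relative interior of the primal optimal face. The dual optimal face has an analytic center $s^*$, and $\|s^k-s^*\|=O(\gamma_k+t_k^2)$.*

### 3.2 Convergence Analysis with the Fixed Step-size 1/2

**Lemma 3.5** *If $\lambda_k=1/2$ for all large $k$, then $\gamma_k\to0$.*

*Proof.* By (4), the potential $\Phi_k=\sum_{i\in N}\log(x_i^k/t_k)$ is bounded above. By (7),

$$\Phi_{k+1}-\Phi_k=\sum_{i\in N}\log\frac{2-z_i}{2-\delta}.$$

Let $\sigma=1-\min_{i\in N}z_i\ge0$. We claim that, for some constant $M>0$,

$$\Phi_{k+1}-\Phi_k\ge\min\{\log(1+\sigma_k),\ \sigma_k^2/4\}-Mt_k. \tag{13}$$

If $\delta\ge1$, the $i$th term is at least $\log(2-z_i)\ge0$. The sum is then at least $\log(1+\sigma)$.

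If $\delta<1$, consider

$$F(\zeta)=\log\frac{2-\zeta}{2-\delta}-\frac{\zeta(\delta-\zeta)}{\delta(2-\delta)}\qquad(\zeta\le1).$$

We have $F(\delta)=F'(\delta)=0$ and

$$F''(\zeta)=\frac{2}{\delta(2-\delta)}-\frac1{(2-\zeta)^2}\ge2-1=1.$$

Hence $F(\zeta)\ge(\zeta-\delta)^2/2$. Summing over $\zeta=z_i$, $i\in N$, gives

$$\Phi_{k+1}-\Phi_k\ge\frac12\sum_{i\in N}(z_i-\delta)^2+\frac{\delta\,\mathbf 1_N^Tz-\|z_N\|^2}{\delta(2-\delta)}.$$

The first term is at least $\sigma^2/4$, because both $1$ and $1-\sigma$ occur among the components of $z_N$. Since $\|z_N\|^2\le\|z\|^2=\delta h^Tz$, the second term is at least $(\mathbf 1_N-h)^Tz/(2-\delta)$, which is $O(t)$ by (5) and (8). This proves (13).

As $\sum t_k<\infty$ and $\Phi_k$ is bounded above, the minima in (13) have a finite sum. So $\sigma_k\to0$, and $\gamma_k\le\|\mathbf 1_N-z^k\|\le\sqrt n\,\sigma_k+O(t_k)\to0$. ∎

## 4 Superlinear Convergence of Algorithm SLA

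Fix exponents $p,q$ with

$$0<q<1,\qquad 0<p<\frac q{2+q}. \tag{14}$$

The algorithm of the report [13] has $p=0.3$ and $q=0.95$, which satisfy (14). We keep the letters only to show what is required of these numbers.

**Algorithm SLA.** Start from an interior feasible point $x^0$. For $k=0,1,\dots$, do the following.

**(Step 1)** Compute $d^k$ and

$$N^k=\Big\{i:x_i^k\le\sqrt{|e^Td^k|}\Big\},\qquad g_k=\sqrt{\left|\,|N^k|-\frac{(\mathbf 1_{N^k}^Td^k)^2}{\|d^k\|^2}\right|}.$$

**(Step 2)** If $g_k<|e^Td^k|^q$, set $\lambda_k=\max\{1/2,\,1-|e^Td^k|^p\}$ (*predictor step*). Otherwise set $\lambda_k=1/2$ (*corrector step*).

**(Step 3)** Obtain $x^{k+1}$ from (3).

A predictor step requires $e^Td^k\neq0$. Thus $\lambda_k\in[1/2,1)$ for every $k$, and Section 3 applies.

**Lemma 4.1** *For all large $k$, we have $N^k=N$ and $g_k=\gamma_k$.*

*Proof.* By (6), the threshold defining $N^k$ is $(1+o(1))\sqrt{t_k}$, while $x_N^k=O(t_k)$ and $x_B^k\to x_B^*>0$. So $N^k=N$. By Pythagoras' theorem, $g_k$ is then the distance from $\mathbf 1_N$ to the line spanned by $d^k$. ∎

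**Theorem 4.2** *Under Assumptions 1–4 and (14), Algorithm SLA has the following properties, from any interior feasible starting point.*

*(a) The gap $t_k$ equals $c^Tx^k-c^*$, tends to zero, and satisfies $t_{k+2}\le t_k^{1+p}$ for all large $k$.*

*(b) The iterates converge to a point $x^*$ in the relative interior of the primal optimal face, and $\|x^k-x^*\|=O(t_k)$.*

*(c) The dual estimates converge to the analytic center $s^*$ of the dual optimal face, and $\|s^k-s^*\|=O(t_k^r)$, where $r=(q-p)/(1+p)>0$.*

*Consequently the objective values converge with two-step Q-order $1+p$, and $x^k$ and $(y^k,s^k)$ converge with two-step R-order $1+p$. For $p=0.3$ and $q=0.95$, this order is $1.3$.*

*Proof.* By Lemma 4.1 and (6), for large $k$ the test in Step 2 compares $\gamma_k$ with $(1+o(1))t_k^q$. At a corrector step, (11) and (12) become

$$t_{k+1}/t_k=\tfrac12+O(\gamma_k+t_k),\qquad \gamma_{k+1}=O(\gamma_k^2+t_k). \tag{15}$$

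**(I) There are infinitely many predictor steps.** Suppose not. Then $\gamma_k\to0$ by Lemma 3.5, while $\gamma_k\ge t_k^q/2$ for all large $k$ because the test fails. In particular $t_k=o(\gamma_k)$. Now (15) gives $\gamma_{k+1}/\gamma_k\to0$ and $t_{k+1}/t_k\to1/2$. Hence $\gamma_k/t_k^q\to0$, a contradiction.

**(II) A late predictor step is followed by another within two iterations.** Let $k$ be a large predictor index. Then $\gamma_k=O(t_k^q)$ and $1-\lambda_k=(1+o(1))t_k^p$. Since $p<q<1$, (11) and (12) give

$$t_{k+1}=(1+o(1))\,t_k^{1+p},\qquad \gamma_{k+1}=O(t_k^{q-p})=O(t_{k+1}^r). \tag{16}$$

If iteration $k+1$ is a corrector step, then (15) yields

$$t_{k+2}=(\tfrac12+o(1))\,t_k^{1+p},\qquad \gamma_{k+2}=O\big(t_k^{2(q-p)}+t_k^{1+p}\big).$$

By (14), both $2(q-p)$ and $1+p$ exceed $q(1+p)$. Thus $\gamma_{k+2}=o(t_{k+2}^q)$, and iteration $k+2$ is a predictor step.

**(III) The limits and the rates.** By (I) and (II), from some index on, any two consecutive iterations include a predictor step. So every large $k$ is a predictor index or immediately follows one. In the first case $\gamma_k=O(t_k^q)$, and in the second $\gamma_k=O(t_k^r)$ by (16). Since $r<q$, we have $\gamma_k=O(t_k^r)\to0$ along the whole sequence. Lemma 3.4 and (4) now give (b), (c) and $c^Tx^*=c^*$.

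By (11), every step satisfies $t_{k+1}\le(\frac12+o(1))t_k$. One of the iterations $k$ and $k+1$ is a predictor step, to which (16) applies. In either case $t_{k+2}\le(\frac12+o(1))t_k^{1+p}$, which proves (a).

Finally, constant multiples of $t_k$ and of $t_k^r$ have two-step Q-order $1+p$, and $y^k=(AA^T)^{-1}A(c-s^k)$. This gives the R-orders. ∎

## 5 Technical Lemmas

We now supply the two deferred proofs.

**Proof of Lemma 3.1.** Let $s=s(x)$, and consider the closed cone

$$K=\{v\in\operatorname{Ker}A:\ \text{for each } i,\ v_i=0\text{ or }v_is_i>0\}.$$

It contains $Xd=X^2s$. By (2), $c^Tv=s^Tv>0$ for every nonzero $v\in K$. The unit vectors of $K$ form a compact set, so there is a constant $C_K$ with $\|v\|\le C_K\,c^Tv$ on $K$. The cone depends only on the signs of the components of $s$, so only finitely many cones occur. With $C$ the largest of their constants, $\|Xd\|\le C\,c^TXd=C\|d\|^2$. ∎

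**Proof of Lemma 3.4.** For $i\in N$, (10) gives $x_is_i/\chi=z_i\to1$, while $x_i=O(\chi)$ by (4) and (6). Hence the components of $s_N^k$ are eventually bounded below by a positive constant.

The linear system $A_B^Ty=c_B$ has residual $s_B^k=O(t_k^2)$ at $y^k$. The residuals tend to zero and $\operatorname{Range}(A_B^T)$ is closed, so the system is solvable. Correcting $y^k$ by means of the pseudoinverse of $A_B^T$ gives a solution within $O(t_k^2)$ of $y^k$. (If $B=\emptyset$, no correction is needed.) We thus obtain

$$\tilde s^k\in\mathcal S,\qquad \tilde s_B^k=0,\qquad \tilde s^k=s^k+O(t_k^2).$$

The components of $\tilde s_N^k$ are also eventually bounded below by a positive constant. So $x^*$ and $\tilde s^k$ are feasible and strictly complementary. By complementary slackness, the two optimal faces are

$$\{x\ge0:Ax=b,\ x_N=0\}\qquad\text{and}\qquad \mathcal D=\{s\in\mathcal S:s_B=0,\ s_N\ge0\},$$

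and $x^*$ lies in the relative interior of the first.

Every $s\in\mathcal D$ satisfies $s_N^Tx_N^k=s^T(x^k-x^*)=t_k$. Hence $\mathcal D$ is compact. It contains a point with $s_N>0$, so it has a unique analytic center $s^*$, and $s_N^*>0$.

Put $\Delta=\tilde s^k-s^*$, so that $\Delta_B=0$. The identity just noted and the first-order optimality condition at $s^*$ give, respectively,

$$\sum_{i\in N}\Delta_ix_i=0,\qquad \sum_{i\in N}\frac{\Delta_i}{s_i^*}=0.$$

For $i\in N$, (10) and the lower bounds on $s_i$ and $\tilde s_i$ give $x_i/\chi=z_i/s_i=1/\tilde s_i+O(\gamma+t^2)$. Therefore

$$\sum_{i\in N}\frac{\Delta_i^2}{\tilde s_is_i^*}
=\sum_{i\in N}\Delta_i\Big(\frac1{s_i^*}-\frac1{\tilde s_i}\Big)
=\sum_{i\in N}\Delta_i\Big(\frac{x_i}{\chi}-\frac1{\tilde s_i}\Big)
=O\big((\gamma+t^2)\|\Delta\|\big).$$

The denominators on the left are bounded because $\mathcal D$ is compact. Hence $\|\Delta\|=O(\gamma+t^2)$, and the same bound holds for $\|s^k-s^*\|$. ∎

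## 6 Concluding Remarks

The local behavior of Algorithm SLA is contained in the two scalar recursions (11) and (12). Up to $O(t_k)$ terms and constant factors, a long step enlarges $\gamma_k$ by at most $1/(1-\lambda_k)$, and a half step squares it. The potential function is needed only to make $\gamma_k$ small in the first place. Lemmas 3.4 and 3.5 together also reprove Dikin's convergence theorem [3] for the fixed step-size $1/2$, under Assumptions 1–4.

The analysis is asymptotic and gives no complexity bound. Condition (14) allows every two-step order between $1$ and $4/3$, exclusive. We have not treated the faster rules of [9], or the separate results of [13] on fixed step-sizes above $2/3$.
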